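# Teaching Stratego When to Split: False Alarms and Convergence of Online Partition Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning with online partition refinement, as introduced for Uppaal Stratego, cuts a region in two when a statistical test on the region's own samples raises an alarm. We ask what the test should do when there is nothing to detect. For learning with uniform exploration and midpoint cuts, we characterize the tests that lead to optimal strategies on all one-step problems: the alarm must come almost surely, and on pure noise its time $\tau$ must satisfy $\mathbb E\ln\tau=\infty$. For tests with a deadline, the second condition characterizes convergence at all bounded horizons. Constant thresholds fail, and so do anytime-valid tests. In dimension at least two, the t-test with squared threshold $2\ln\ln n+\kappa\ln\ln\ln n$ succeeds on all one-step problems exactly when $1<\kappa\le3$. Every successful test builds $n^{1-o(1)}$ regions from $n$ samples of pure noise.

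## 1 Introduction

Jaeger et al. [11] synthesize controllers for Euclidean Markov decision processes (MDPs) by Q-learning on partitions that are refined during training. Each region keeps running statistics of its candidate halves and tests them after every sample. When the test fires, the halves become regions, inherit their means and counts, and start the same test afresh. The test is never told the size of its region or the age of the learner. Convergence of this scheme is left open in [11].

It is natural to regard false alarms as a defect of such a test. We ask instead: *how long should a region that contains only noise survive?* The answer turns out to decide convergence.

Let $\tau$ be the number of samples such a region receives before it is split. It must be finite, because structure can look like noise to every candidate cut. It must also have an extremely heavy tail. A region of depth $k$ lives for about $2^k\tau$ runs, so depth $k$ is reached after about $2^k\sum_i2^{-i}\tau_i$ runs, with independent copies $\tau_i$ of $\tau$. If $\mathbb E\ln\tau<\infty$ the series converges. The partition then keeps pace with the data, and the noise is never averaged out.

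We prove the following.

- The two requirements, with the first imposed on all non-constant data, are necessary and sufficient for convergence on all one-step MDPs (Theorem 2).
- A random deadline makes a test convergent at all bounded horizons if and only if $\mathbb E\ln\tau=\infty$ on every noise (Theorem 3).
- Convergence has a price. On pure noise it forces $n^{1-o(1)}$ regions and rules out every polynomial rate (Theorem 1).
- The filtered constant-threshold test of [11] does not converge (Theorem 4). For growing thresholds we locate both ends of the window in which the t-test does (Theorem 5).

Section 2 lists the ways in which our learner idealizes that of [11].

**Related Work:** Splitting states by statistical tests goes back to Chapman and Kaelbling [4] and Uther and Veloso [19]. The successors [12, 13] of [11] study approximation on increasingly fine partitions and its relation to Q-learning. We study whether the test produces suitable partitions. Guarantees for online trees [7, 10] and adaptive Q-learning [18] use sample quotas that depend on the depth or diameter of a region. The quotas of [10, 18] give polynomial rates, and Theorem 1 shows that no convergent test in our model can match them. Biau and Devroye [2] construct consistent trees whose cells see only their own data. Their setting is batch learning, and they do not characterize the consistent rules.

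Amoukou et al. [1] observe that repeated testing can make false splits of Hoeffding trees certain, and propose anytime-valid tests. In our model false splits have to be certain, and the damage comes from their timing.

Several ingredients are classical: interactions hidden from single cuts [8], the logarithmic moment condition for random geometric series [20], and the occasional random choice of axis [17]. Exit times from square-root and wider boundaries are studied in [3, 16], and heuristically at the iterated logarithm scale in [15]. To our knowledge, the characterization of convergent tests, the resulting window and the lower bounds are new.

## 2 Euclidean MDP and Split Rules

**Definition 1 (Bounded horizon Euclidean MDP).** *An MDP consists of the state space $\mathcal S=[0,1)^K$, a finite set $Act$ of actions, an initial density $p_0$, transition densities $T(s,\alpha)(\cdot)$, costs $\mathcal C(s,\alpha,s')$, a Borel goal set $\mathcal G$ and a horizon $H$. The functions $p_0,T,\mathcal C$ are bounded and Borel. A run ends in $\mathcal G$ or after $H$ steps. The MDP is* one-step *if $H=1$.*

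Let $J(\sigma)$ be the expected cost of a strategy $\sigma$, and $J^*$ the optimal cost. For $0\le h<H$ put
$$Q^*_{h,\alpha}(s)=\int T(s,\alpha)(s')\big(\mathcal C(s,\alpha,s')+V^*_{h+1}(s')\big)\,ds',$$
where $V_h^*$ is zero if the run has ended and $\min_\alpha Q^*_{h,\alpha}$ otherwise.

**Definition 2 (Split rule).** *An* observation *is a pair $(B,Y)\in\{0,1\}^K\times\mathbb R$. A* split rule *draws a random integer seed and reads observations one at a time. After each, it either continues or stops and names an axis, as a Borel function of the seed and the observations so far. We write $\tau\in\{1,2,\dots,\infty\}$ for the number of observations read.*

*The rule is* closed *if, for every seed and $m$, the $m$-tuples of observations on which $\tau\le m$ form a closed set. It is* total *if it stops on every infinite sequence.*

Closedness holds when alarms are defined by non-strict inequalities between continuous statistics. We place no limit on the memory of a rule.

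**Algorithm 1.** For each $(h,\alpha)$ keep a partition into boxes, initially $\{\mathcal S\}$. Each region has a value, a count and its own copy of the rule. The first value and count are zero. Let $Q_{h,\alpha}(s)$ be the value of the region containing $s$. Fix $\eta\in(0,1]$. Repeatedly draw a run with uniformly random actions, and process its transitions $(s,\alpha,s')$ in order of decreasing step $h$:

1. Form the target $Y=\mathcal C(s,\alpha,s')+\min_{\alpha'}Q_{h+1,\alpha'}(s')$, omitting the minimum if the run ends at $s'$.
2. Add $Y$ to the running mean (the value) and the count of the region $\nu\ni s$.
3. Pass $(B,Y)$ to the rule of $\nu$, where $B_i$ tells which half of $\nu$ along axis $i$ contains $s$.
4. If the rule stops, halve $\nu$. Use the named axis, except that with probability $\eta$ a uniformly random axis is used. Each half gets a fresh copy of the rule and inherits the mean and count of those targets received by $\nu$ that fell in it. A half with no such targets takes the value of $\nu$ and count zero.

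This is an idealization of Algorithms 1 and 2 of [11]. We remove the cap on the counts, which by itself prevents averaging. We explore uniformly, keep the steps separate, fix cuts at midpoints, compute statistics from unsmoothed targets, and add the random axis and the convention for empty halves. Our negative results also hold for $\eta=0$. We make no claims about the released software.

Let $\sigma_t$ be the greedy strategy after $t$ runs, with ties broken in a fixed order.

**Definition 3 (Convergence).** *A rule* converges *on an MDP if*
$$\mathrm{Reg}_n:=\frac1n\sum_{t=0}^{n-1}\mathbb E\big[J(\sigma_t)-J^*\big]\longrightarrow0 .$$

A *law* $\pi$ is a distribution of $(B,Y)$ under which $Y$ is bounded and not almost surely constant. We write $\mathbb P_\pi$ for the behaviour of a rule on independent observations with law $\pi$. A *noise* $\mu$ is a law under which $B$ is uniform and independent of $Y$. We identify it with the distribution of $Y$.

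**Definition 4 (Restless and patient rules).** *A rule is* restless *if $\mathbb P_\pi(\tau<\infty)=1$ for every law $\pi$. It is* patient *if $\mathbb E_\mu\ln\tau=\infty$ for every noise $\mu$.*

For any $r>1$, we have $\mathbb E\ln\tau=\infty$ exactly when $\sum_i\mathbb P(\tau>r^i)=\infty$.

*Example 1.* Take $H=1$, $\mathcal G=\emptyset$, $p_0\equiv T\equiv1$ and $Act=\{a,b\}$.

In the *flat* MDP of a noise $\mu$, we let $\mathcal C(x,a,y)=F_\mu^{-1}(y_1)$, where $F_\mu^{-1}$ is the quantile function. Action $b$ costs a constant $c$ strictly between the mean $\bar\mu$ and the maximum of the support of $\mu$. Action $a$ is optimal everywhere, and no split is needed.

In the *rippled* MDP, for $K\ge2$, we let $\mathcal C(x,a,y)=\cos4\pi(x_1+x_2)$, and $b$ is free. Here $J^*=-1/\pi$, while each constant strategy costs $0$. Yet the cost of $a$ has the same distribution on all orthants, so the root observes a noise. A rule that may keep a noisy region forever, such as an anytime-valid test, fails on this MDP.

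## 3 Refinement on Pure Noise

**Theorem 1.** *Run any rule on the flat MDP of $\mu$. Let $Z_n$ be the number of regions of action $a$ after $n$ runs, and let $p=\mathbb P_\mu(\tau<\infty)$.*

1. *We have $\mathbb EZ_n=n^{\log_2\max(1,2p)+o(1)}$. If $p=1$, then $\mathrm{Reg}_n\ge n^{-o(1)}$.*
2. *If $\mathbb E_\mu\ln\tau=\infty$, then $\mathbb EZ_n=o(n)$.*
3. *If $\mathbb E_\mu\ln\tau<\infty$, then $\liminf\mathbb EZ_n/n>0$ and $\liminf\mathrm{Reg}_n>0$.*

*Proof.* Fix a state $x$. Let $t_k\le\infty$ be the run in which the region of depth $k$ containing $x$ is created. Given the past, this region receives independent observations of law $\mu$, separated by independent geometric waiting times of mean $2^{k+1}$. Hence $t_k$ is distributed as a sum, over $j<k$, of $\tau_j$ geometric variables of mean $2^{j+1}$. Here the $\tau_j$ are copies of $\tau$, and all variables are independent. This description does not depend on $x$.

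*Upper bounds.* The expected number of regions of depth $j$ ever created is $(2p)^j$. Each split at depth at least $k$ needs a run whose state lies at depth at least $k$. Therefore
$$\mathbb EZ_n\le1+\sum_{j<k}(2p)^j+n\,\mathbb P(t_k\le n).$$
Put $\ell=\lfloor\log_2n\rfloor$. Taking $k=\ell$ and using $\mathbb P(t_k<\infty)=p^k$ gives the upper bound in part 1.

For part 2 take $k=\ell-i_0+1$. By run $n$, the region of depth $\ell-i$ containing $x$ receives at most $2^i$ observations in expectation. It receives more than $4^i$ with probability at most $2^{-i}$. Thus
$$\mathbb P(t_k\le n)\le2^{1-i_0}+\prod_{i=i_0}^{\ell}\mathbb P_\mu(\tau\le4^i).$$
The product tends to zero, so $\limsup\mathbb EZ_n/n\le2^{2-i_0}$ for every $i_0$.

*Lower bounds on size.* We may assume $p>0$. Choose $m$ with $\mathbb P_\mu(\tau\le m)>0$, and let $k$ be the largest integer with $m2^{k+3}\le n$. The event that $\tau_{k-1-i}\le m(3/2)^i$ for all $0\le i<k$ has probability
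$$\Pi_k=\prod_{i=0}^{k-1}\mathbb P_\mu\big(\tau\le m(3/2)^i\big).$$
Given this event, $t_k$ has mean at most $4m2^k\le n/2$, so $t_k\le n$ with probability at least $1/2$.

Call a region *young* if it has depth $k$, is created by run $n$, and inherits at most $m$ targets. Integrating over $x$, the expected number of young regions is at least $2^{k-1}\Pi_k$. They are disjoint, so $\mathbb EZ_n\ge2^{k-1}\Pi_k$. The factors of $\Pi_k$ tend to $p$, which gives $\Pi_k=p^ke^{o(k)}$. If $\mathbb E_\mu\ln\tau<\infty$, then $\inf_k\Pi_k>0$. This proves the claims on $Z_n$.

*Lower bounds on regret.* Choose $c'>c$ with $\mu([c',\infty))>0$, and call a target *high* if it is at least $c'$. Choose $m'$ so large that $m'$ or more high targets, averaged with at most $m$ arbitrary ones, have mean above $c$.

Consider the box of a young region $\nu$ during the $n$ runs after its creation. The number of samples of $a$ falling in it is binomial with mean in $[4m,8m)$. So, with conditional probability at least some $c_1>0$ for all large $n$, there are at least $m'+2$ such samples and the first $m'+1$ are high.

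On this event, sample $m'+1$ or sample $m'+2$ finds a value above $c$ on arrival. If it is received by $\nu$, this follows from the choice of $m'$. If it is received by a descendant, the value is a mean of high targets. The only exception is the first sample in a child of $\nu$ that inherited nothing, and $\nu$ has at most one such child.

Each run samples $a$ with probability $1/2$, at a uniform state. Writing $Q_t$ for the values of $a$ after $t$ runs, we obtain
$$\tfrac12\sum_{t<2n}\mathbb E\,\mathrm{vol}\{Q_t>c\}\ge c_12^{k-1}\Pi_k .$$
Once $b$ has been tried, its value is $c$ everywhere. It is untried after $t$ runs with probability $2^{-t}$. Hence
$$2n\,\mathrm{Reg}_{2n}\ge(c-\bar\mu)(c_12^k\Pi_k-2).$$
Since $n\,\mathrm{Reg}_n$ is nondecreasing, both claims on regret follow. □

## 4 Convergent Split Rules

Theorem 1 and Example 1 exhibit two obstacles to convergence. We now show that there are no others.

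### 4.1 Learning on a Single Partition

Fix an MDP and a pair $(h,\alpha)$, and write $q=Q^*_{h,\alpha}$. If run $t$ takes $\alpha$ at step $h$, let $X_t$ be the state and $Y_t$ the target. Let $Y_t^*$ be the ideal target, computed with $V^*_{h+1}$, and put $e_t=Y_t-Y^*_t$. For other runs, all terms involving these variables count as zero. Targets are bounded by $M=H\sup|\mathcal C|$.

The pairs $(X_t,Y^*_t)$ are independent and identically distributed, and independent of the learner's random choices. The sub-probability distribution $\lambda$ of $X_t$ has a density $d$, bounded by some $\bar d$. Let $\mu_x$ be the distribution of $Y^*_t$ given $X_t=x$. Its mean is $q(x)$. Let $\mathcal N$ be the set of $x$ where $\mu_x$ is not a point mass.

After $t$ runs, $\nu_t(x)$ denotes the region containing $x$ and $Q_t(x)$ its value. Every split uses a given axis with conditional probability at least $\eta/K$. Hence, for fixed $x$, almost surely:

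> (∗) If infinitely many regions containing $x$ are split, their diameters tend to zero.

In both lemmas we assume that the rule is closed and patient, and that
$$\frac1n\sum_{t\le n}\mathbb Ee_t^2\to0.\tag{1}$$

**Lemma 1.** *For every $L>0$,* $\ \int_{\mathcal N}\mathbb P\big(\mathrm{vol}\,\nu_n(x)<L/n\big)\,\lambda(dx)\to0$.

*Proof.* *Small boxes contain noise.* Let $\pi_\nu$ be the distribution of $(B,Y^*_t)$ given $X_t\in\nu$. We use the strong differentiation theorem [14]: if $g$ is bounded and measurable, then for almost every $x$ the average of $|g-g(x)|$ over axis-parallel boxes containing $x$ tends to zero with their diameter.

Apply it to $g(x)=d(x)\int\varphi\,d\mu_x$, for $\varphi$ in a countable dense subset of $C[-M,M]$ containing $1$. Each orthant fills a fraction $2^{-K}$ of its box, so the averages over orthants also tend to $g(x)$. Thus, for $\lambda$-almost every $x\in\mathcal N$, the distribution $\pi_\nu$ converges weakly to the noise $\mu_x$ as $\nu\ni x$ shrinks.

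*Small changes do not hasten the rule.* Consider a random seed and $m$ independent observations with distribution $\pi$. Let $F_m^\delta(\pi)$ be the probability that changing each target by at most $\delta$ can produce $\tau\le m$. For each seed this event is a closed set. By the portmanteau theorem, $F^\delta_m$ is upper semicontinuous. Closedness also gives $F_m^\delta(\pi)\downarrow\mathbb P_\pi(\tau\le m)$ as $\delta\downarrow0$.

*The last levels.* Put $\ell=\lfloor\log_2n\rfloor$, and fix $\delta>0$ and $i_0<i_1$ with $2^{i_0}\ge L$. If $\mathrm{vol}\,\nu_n(x)<L/n$, then for each $i\in[i_0,i_1]$ the region of depth $\ell-i$ containing $x$ has been split by run $n$. For each such region, one of three events occurs.

(a) It received more than $4^i$ observations by run $n$. This has probability at most $n\bar d\,2^{i-\ell}4^{-i}\le2\bar d\,2^{-i}$.

(b) It received an observation with $|e_t|>\delta$ by run $n$. Such regions of depth $\ell-i$ have total volume at most $2^{i-\ell}\,\#\{t\le n:|e_t|>\delta\}$. The expectation of this tends to zero by (1).

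(c) It was split after at most $4^i$ observations, all with $|e_t|\le\delta$. Given the past at the creation of the region $\nu$, this has probability at most $F^\delta_{4^i}(\pi_\nu)$. The event is decided by the time the next region is created.

We condition successively on the levels. By (∗), the probability that the first of these regions exists and exceeds a given diameter tends to zero. Semicontinuity and Fatou's lemma then bound the limit superior in the lemma by
$$4\bar d\,2^{-i_0}+\int_{\mathcal N}\prod_{i=i_0}^{i_1}F^\delta_{4^i}(\mu_x)\,\lambda(dx).$$
Let $\delta\to0$ and then $i_1\to\infty$. The integral vanishes by patience. Finally let $i_0\to\infty$. □

Call a region *settled* if $e_t\equiv0$ and $Y^*_t$ is almost surely constant given that $X_t$ lies in the region.

**Lemma 2.** *Suppose also that every unsettled region of positive $\lambda$-measure is almost surely split. Then*
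$$\frac1n\sum_{t\le n}\mathbb E\big[(Q_{t-1}-q)^2(X_t)+(Q_t-q)^2(X_t)\big]\to0 .$$

*Proof.* Let $g$ be uniformly continuous on $\mathcal S$, with modulus of continuity $\omega$. Write $Y_t=g(X_t)+r_t+\xi_t$, where $r_t=(q-g)(X_t)+e_t$ and $\xi_t=Y^*_t-q(X_t)$.

The *record* of a region $\nu$ created by run $n$ lists, in order, the runs $t\le n$ with $X_t\in\nu$ whose sample was received by $\nu$ or its parent. Each run lies in at most two records. For a sequence $z$, let $\Phi(z)$ be the sum of the squared means of $z$ over all nonempty initial segments of all records. Hardy's inequality $\sum_j\big(\frac1j\sum_{i\le j}z_i\big)^2\le4\sum_jz_j^2$ gives $\Phi(z)\le8\sum_{t\le n}z_t^2$.

The value $Q_t(X_t)$ is the mean of $Y$ over a segment ending at $t$. Except at the very first sample, $Q_{t-1}(X_t)$ is the mean over the segment preceding $t$ in the record of $\nu_{t-1}(X_t)$. If that segment is empty, it is the mean over the parent's whole record. At most one child of a region inherits nothing, so each segment is used at most once in each of the two roles.

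The states in these segments lie within $2\,\mathrm{diam}\,\nu_{t-1}(X_t)$ of $X_t$. Put $\omega_t=\omega(2\,\mathrm{diam}\,\nu_{t-1}(X_t))$. If $\nu_{t-1}(X_t)$ is settled and has already received a sample, both errors vanish and we put $\omega_t=0$ instead. The sum in the lemma is then at most
$$O(1)+8\,\mathbb E\Big[\sum_{t\le n}\omega_t^2+\sum_{t\le n}(q-g)^2(X_t)+\Phi(r)+\Phi(\xi)\Big].$$

For $\lambda$-almost every $x$, all dyadic boxes containing $x$ have positive measure. So the regions containing $x$ either shrink, by (∗), or end in a settled one. By dominated convergence the first term has expectation $o(n)$. The next two have expectation at most $17n\|q-g\|^2_{L^2(\lambda)}+o(n)$, by (1).

We divide $\Phi(\xi)$ into two parts. First take the regions whose parent has volume below $L/n$. Every run $t$ in their records has $\mathrm{vol}\,\nu_{t-1}(X_t)<L/n$. Moreover $\xi_t=0$ unless $X_t\in\mathcal N$, the state $X_t$ is independent of the past, and $\nu_n(x)\subseteq\nu_{t-1}(x)$. By Hardy's inequality, these regions contribute in expectation at most $32M^2n$ times the integral in Lemma 1. This is $o(n)$.

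Every other region is the root or one of the $2K$ halves of a region of volume at least $L/n$. There are at most $2n/L$ positions for such parents in the binary tree. Given the past at the creation of a parent, the $\xi_t$ that later fall in a given half are independent, centred and bounded by $2M$. By Hoeffding's inequality, the expected number of initial segments of this sequence whose mean exceeds $\varepsilon$ in absolute value is at most a constant $C_\varepsilon$. There are at most $2n$ segments in all records together. So these regions contribute in expectation at most
$$2n\varepsilon^2+4M^2C_\varepsilon(1+4Kn/L).$$
Divide by $n$, and let in turn $n\to\infty$, $L\to\infty$, $\varepsilon\to0$, and $g\to q$ in $L^2(\lambda)$. □

### 4.2 The Characterization

**Theorem 2.** *Consider a closed split rule.*

1. *It converges on all one-step MDPs if and only if it is restless and patient.*
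2. *If it is total, it converges on all bounded horizon MDPs if and only if it is patient.*

*The "only if" statements hold without closedness.*

*Proof.* *Necessity.* Patience is necessary by Theorem 1. Suppose that $\mathbb P_\pi(\tau=\infty)>0$ for a law $\pi$. Build a one-step MDP whose initial density is constant on each orthant, with the masses that $\pi$ gives to $B$. Applying a quantile function within each orthant yields a bounded function $f$ such that $(B,f(s))$ has law $\pi$. Let $a$ cost $f(s)$, and let $b$ cost $c=\mathbb E_\pi Y$.

With positive probability the root of $a$ is never split. Every $\sigma_t$ then takes the same action in all states and costs $c$. But $J^*=\mathbb E_\pi\min(Y,c)<c$.

*Sufficiency.* A region of positive measure that is never split receives infinitely many observations. A total rule therefore splits it. In a one-step MDP the observations are independent with distribution $\pi_\nu$, so a restless rule splits the region unless it is settled. In both cases the extra hypothesis of Lemma 2 holds.

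We prove (1), and with it the conclusion of Lemma 2, by downward induction on $h$. For $h=H-1$ we have $e_t\equiv0$. For smaller $h$, we have $e_t=0$ if the run ends at the successor $s'$. Otherwise
$$|e_t|\le\sum_{\alpha'}|Q_{h+1,\alpha'}-Q^*_{h+1,\alpha'}|(s'),$$
with the values taken after run $t$.

For the action taken at $s'$, the summand is controlled by the second error in Lemma 2 at step $h+1$. For any other action, run $t$ has not changed the value. The action is uniform and independent of $s'$ and of earlier runs. Hence the mean square of that summand is at most $|Act|$ times that of the first error in Lemma 2. This proves (1) at step $h$.

Finally, $J(\sigma)-J^*$ is the expected sum of $Q^*_{h,\alpha_h}(s_h)-V^*_h(s_h)$ along a run of $\sigma$. For a greedy strategy, each term is at most $2\max_\alpha|Q_{h,\alpha}-Q^*_{h,\alpha}|(s_h)$. The distribution of $s_h$ under any strategy is at most $|Act|^h$ times its distribution under uniform actions. Hence, with the values after run $t$,
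$$J(\sigma_t)-J^*\le2|Act|^H\sum_{h,\alpha}\int|Q_{h,\alpha}-Q^*_{h,\alpha}|\,d\lambda_{h,\alpha}.$$
Lemma 2 and the Cauchy–Schwarz inequality give $\mathrm{Reg}_n\to0$. □

By Theorem 1, a rule that converges on all one-step MDPs builds an expected $n^{1-o(1)}$ regions on every flat MDP. Its regret there decays more slowly than every power of $n$.

### 4.3 Deadlines

A *deadline* is a random positive integer $D$, drawn independently for each region. Adding it to a rule replaces $\tau$ by $\min(\tau,D)$. The new rule is total, and closed if the old one was.

**Theorem 3.** *A closed rule can be made to converge on all bounded horizon MDPs by adding a deadline if and only if it is patient.*

*Proof.* A deadline only decreases $\tau$, so patience is necessary. Conversely, let $\mathcal K_j$ be the weakly compact set of noises on $[-j,j]$ with variance at least $1/j$. The functions $\mu\mapsto\sum_{i\le I}\mathbb P_\mu(\tau>2^i)$ are lower semicontinuous and increase to infinity with $I$. By compactness there are $I_1<I_2<\cdots$ such that the sum up to $I_j$ exceeds $j^2$ throughout $\mathcal K_j$.

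Choose a finite $D$ with $\mathbb P(D>2^{I_j})=1/j$. Then $\sum_i\mathbb P_\mu(\min(\tau,D)>2^i)\ge j$ on $\mathcal K_j$. Every noise lies in $\mathcal K_j$ for all large $j$, so the new rule is patient and Theorem 2 applies. □

## 5 Thresholds for the t-Test

Among the first $n$ observations, let $(m',v',f')$ and $(m'',v'',f'')$ be the empirical mean, variance and count of the targets with $B_i=0$ and $B_i=1$. Welch's statistic for axis $i$ is
$$W^i_n=\frac{m'-m''}{\sqrt{v'/f'+v''/f''}} .$$
We set $|W_n^i|=\infty$ if a half is empty or the denominator vanishes. The pooled statistic of [11] replaces both variances by $(f'v'+f''v'')/(n-2)$.

### 5.1 The Statistic on Noise

Fix a noise. By affine invariance we may assume that it has mean $0$ and variance $1$. Put $\epsilon_i=1-2B_i$, and let $S_n\in\mathbb R^K$ be the sum of the first $n$ vectors $(\epsilon_iY)_i$. Let $R_n$ collect the corresponding sums of the bounded centred variables $Y$, $Y^2-1$, $\epsilon_i$, $\epsilon_iY$ and $\epsilon_iY^2$.

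Write $\ln_2=\ln\ln$ and $\ln_3=\ln\ln\ln$, and use maximum norms. A history of $n$ observations is *calm* if
$$\|R_n\|\le n^{3/5}\quad\text{and}\quad\|S_n\|\le\sqrt n\,(\ln_2n)^{1/4}.$$
Let $U$ have $K$ independent stationary Ornstein–Uhlenbeck coordinates with covariance $e^{-|v|/2}$. The following lemma is proved in Appendix A.

**Lemma 3.** *The following hold as $n\to\infty$, uniformly in the given history. Part (b) holds for both statistics.*

*(a) Given any history of length $n$, the history of length $n^3$ is calm with probability $1-o(1)$.*

*(b) Given a calm history of length $n$, there is a coupling in which, with probability $1-o(1)$,*
$$W_k=S_k/\sqrt k+O(k^{-3/10})\quad\text{for all }k\ge n,\tag{2}$$
$$W_{\lfloor ne^v\rfloor}=U(v)+\big(S_n/\sqrt n-U(0)\big)e^{-v/2}+O(n^{-1/4})\quad\text{for all }v\ge0.\tag{3}$$

*(c) Let $c\in\mathbb R$, let $\gamma(c)=Ke^{-c/2}/\sqrt\pi$, and let $\ln n'/\ln n\to\rho>1$. Given a calm history of length $n$, consider the event that the history of length $n'$ is calm and*
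$$\|W_k\|^2<2\ln_2k+\ln_3k+c\quad\text{for all }n<k\le n'.$$
*Its probability tends to $\rho^{-\gamma(c)}$.*

*(d) For every large even $n$, with positive probability the history of length $n$ is calm, $\|S_n\|\le1$, and $\|W_k\|<1$ for $16\le k\le n$.*

### 5.2 Constant Thresholds

The test of [11] has thresholds $0\le t_l<t_u$, a filter rate $\nabla\in(0,1]$ and a filter threshold $\psi<1$. Whenever the pooled statistic is below $-t_u$, it reports the outcome $\triangleleft$. This moves a discounted count $x\in[0,1]$ to $x+(1-x)\nabla$, and the region is split once the count reaches $\psi$. So a fixed number of consecutive such outcomes forces a split, whatever the Kolmogorov–Smirnov part of the test does.

**Theorem 4.** *Suppose that a rule stops at the latest when $W^1<-t_u$ has held for $r$ consecutive observations, for constants $t_u$ and $r$. Then $\mathbb E_\mu\ln\tau<\infty$ for every noise. On every flat MDP, $\mathbb EZ_n=\Theta(n)$ and $\liminf\mathrm{Reg}_n>0$.*

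*Proof.* Start from any history of length $n$. Apply Lemma 3(a), and then (b) at time $n^3$. By ergodicity, $U^1$ falls below $-t_u-2$ somewhere in $[\frac12\ln n,\ln n]$ with probability $1-o(1)$. By (3), $W^1_k<-t_u-1$ then holds for some $k\in[n^3,n^4]$, again with probability $1-o(1)$. By (2), the statistic stays below $-t_u$ for the next $r$ observations.

Thus $\mathbb P_\mu(\tau>n^5\mid\text{history})\le1/10$ for all $n\ge n_0$. Iterating gives $\mathbb P_\mu(\ln\tau>5^j\ln n_0)\le10^{-j}$, so $\mathbb E_\mu\ln\tau<\infty$. Now apply Theorem 1. □

### 5.3 Growing Thresholds

Given $1\le\theta_{16}\le\theta_{17}\le\cdots$, the *t-rule* stops at the first $n\ge16$ with $|W^i_n|\ge\theta_n$ for some $i$, and names such an axis. This rule is closed. We use Welch's statistic because the pooled one is not asymptotically standard normal when the halves differ in both mass and variance. Put
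$$\mathcal I=\sum_n\frac{\theta_n}{n}e^{-\theta_n^2/2},\qquad\Delta_n=\theta_n^2-2\ln_2n-\ln_3n .$$

**Theorem 5.**

1. *The t-rule is restless if $\mathcal I=\infty$. If $\mathcal I<\infty$, then $\mathbb P_\mu(\tau=\infty)>0$ for every noise.*
2. *It is patient if $\liminf\Delta_n>\ln(K^2/\pi)$. If $\limsup\Delta_n<\ln(K^2/\pi)$, then $\mathbb E_\mu\ln\tau<\infty$ for every noise.*

*Proof.* We use Feller's test [9]. Let $S'_n$ be a random walk with bounded steps of mean $0$ and variance $1$, and let $\phi_n$ be positive and nondecreasing. Then $|S'_n|>\phi_n\sqrt n$ holds infinitely often with probability $1$ or $0$, according as $\sum n^{-1}\phi_ne^{-\phi_n^2/2}$ diverges or converges.

*Part 1, $\mathcal I=\infty$.* Fix a law and consider axis $1$. If $B_1$ is almost surely constant, the rule stops at $n=16$. If the two conditional means of $Y$ differ, $|W_n^1|$ grows at least like a multiple of $\sqrt n$. The rule then stops, because $\mathcal I=\infty$ forces $\theta_n\le\ln n$ infinitely often.

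Otherwise shift both conditional means to zero. Put $\beta=\mathbb P(B_1=0)$ and
$$\zeta=Y\Big(\frac{1-B_1}{\beta}-\frac{B_1}{1-\beta}\Big).$$
This variable is centred, with variance $s^2>0$. Almost surely the empirical moments involved have error $O(n^{-2/5})$. Hence $m'-m''=n^{-1}\sum_{j\le n}\zeta_j+O(n^{-4/5})$ and $v'/f'+v''/f''=s^2n^{-1}(1+O(n^{-2/5}))$, so
$$W_n^1=\frac{1}{s\sqrt n}\sum_{j\le n}\zeta_j+O(n^{-3/10}).$$
By Feller's test, the main term exceeds $\theta_n+1/\theta_n$ in absolute value infinitely often. At those times $\theta_n=O(n^{1/10})$, so the error is eventually below $1/\theta_n$ and the rule stops.

*Part 1, $\mathcal I<\infty$.* Here $\theta_n\to\infty$. Replacing $\theta_n$ by $\min(\theta_n,\ln n)$ keeps $\mathcal I$ finite and can only hasten stopping. Start from a history as in Lemma 3(d). On the event (2), an alarm at time $n+j$ requires
$$\|S_{n+j}-S_n\|\ge(\theta_{n+j}-1/\theta_{n+j})\sqrt{n+j}.$$
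The increments form a walk whose distribution does not depend on $n$. By Feller's test, it exceeds $(\theta_j-1/\theta_j)\sqrt j$ only finitely often. So the probability that the display holds for some $j$ tends to zero as $n\to\infty$. Hence $\mathbb P_\mu(\tau=\infty)>0$.

*Part 2.* Note that $\gamma(c)<1$ exactly when $c>\ln(K^2/\pi)$. Suppose that $\Delta_n\ge c$ eventually, and let $\gamma'>\gamma(c)$. Apply Lemma 3(d) at a large $n_0$, and then Lemma 3(c) repeatedly with $\rho=2$. This gives $\mathbb P_\mu(\tau>n_0^{2^j})\ge c_02^{-\gamma'j}$ for some $c_0>0$. Hence, for some $c_1>0$ and all large $n$,
$$\mathbb P_\mu(\tau>n)\ge c_1(\ln n)^{-\gamma'}.\tag{4}$$
If $\gamma(c)<1$, we may take $\gamma'=1$, and $\mathbb E_\mu\ln\tau=\infty$ follows.

Suppose instead that $\Delta_n\le c$ eventually, with $\gamma(c)>1$. Choose an integer $\rho>3$ with $(\rho/3)^{-\gamma(c)}<1/(2\rho)$. By Lemma 3(a) and (c), given any history of large length $n$, the probability of no alarm in $(n^3,n^\rho]$ is at most $1/(2\rho)$. Therefore $\mathbb P_\mu(\ln\tau>\rho^j\ln n_0)\le(2\rho)^{-j}$, and $\mathbb E_\mu\ln\tau<\infty$. □

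**Corollary 1.** *Let $\theta_n^2=2\ln_2n+\kappa\ln_3n$ with $\kappa\ge0$. The t-rule converges on all one-step MDPs if and only if*
$$1<\kappa\le3\quad(K\ge2),\qquad\qquad1\le\kappa\le3\quad(K=1).$$
*For every $\kappa>1$, adding a deadline with $\mathbb P(D>n)=(\ln n)^{-1/2}$ for $n\ge3$ makes it converge on all bounded horizon MDPs.*

*Proof.* The terms of $\mathcal I$ have order $1/\big(n\ln n\,(\ln_2n)^{(\kappa-1)/2}\big)$, so $\mathcal I=\infty$ exactly when $\kappa\le3$. Also $\Delta_n=(\kappa-1)\ln_3n$, and $\ln(K^2/\pi)$ is negative for $K=1$ and positive for $K\ge2$. The first claim follows from Theorems 2 and 5. For $\kappa>1$, (4) holds with $\gamma'=1/2$. Then $\mathbb P_\mu(\min(\tau,D)>n)\ge c_1/\ln n$, and Theorem 2 applies. □

For $K\ge2$, the two MDPs of Example 1 witness all failures. The flat one defeats $\kappa\le1$, and the rippled one defeats $\kappa>3$.

## 6 Conclusion

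For a split test that sees only its own region's samples, convergence depends on the time of its false alarms. This time must be finite and have infinite logarithmic moment. For the t-test, this confines the threshold between the Darling–Erdős centring and the boundary of Feller's integral test. Even there the partition grows almost linearly on noise. Universal convergence with polynomially smaller partitions therefore needs a change of design, for example telling the rule the size of its region.

These results are asymptotic and do not conflict with the finite-budget experiments of [11]. We have not proved convergence for exploration that depends on the current values, for the last strategy in place of the average, or for the t-rule without a deadline when $H>1$. In the last case, the proof of Theorem 2 lacks only the fact that every visited region is eventually split.

## Bibliography

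[1] S. I. Amoukou, S. Mishra, and M. Veloso. Correcting split selection in online decision trees via anytime-valid inference. In *ICML 2026*. arXiv:2605.31239.

[2] G. Biau and L. Devroye. Cellular tree classifiers. *Electron. J. Stat.*, 7:1875–1912, 2013.

[3] L. Breiman. First exit times from a square root boundary. In *Fifth Berkeley Symposium on Mathematical Statistics and Probability*, 1967.

[4] D. Chapman and L. P. Kaelbling. Input generalization in delayed reinforcement learning: an algorithm and performance comparisons. In *IJCAI 1991*.

[5] M. Csörgő and P. Révész. *Strong Approximations in Probability and Statistics*. Academic Press, 1981.

[6] D. A. Darling and P. Erdős. A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.*, 23:143–155, 1956.

[7] M. Denil, D. Matheson, and N. de Freitas. Consistency of online random forests. In *ICML 2013*. arXiv:1302.4853.

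[8] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[9] W. Feller. The law of the iterated logarithm for identically distributed random variables. *Ann. of Math.*, 47:631–638, 1946.

[10] P. Gaillard and P. Baudin. A consistent deterministic regression tree for non-parametric prediction of time series. arXiv:1405.1533, 2014.

[11] M. Jaeger, P. G. Jensen, K. G. Larsen, A. Legay, S. Sedwards, and J. H. Taankvist. Teaching Stratego to play ball: optimal synthesis for continuous space MDPs. In *ATVA 2019*, pages 81–97.

[12] M. Jaeger, G. Bacci, G. Bacci, K. G. Larsen, and P. G. Jensen. Approximating Euclidean by imprecise Markov decision processes. In *ISoLA 2020*. arXiv:2006.14923.

[13] M. Jaeger and K. G. Larsen. Reinforcement learning for discretized Euclidean MDPs. 2024.

[14] B. Jessen, J. Marcinkiewicz, and A. Zygmund. Note on the differentiability of multiple integrals. *Fund. Math.*, 25:217–234, 1935.

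[15] P. L. Krapivsky and S. Redner. Life and death in an expanding cage and at the edge of a receding cliff. *Amer. J. Phys.*, 64, 1996.

[16] T. L. Lai and R. A. Wijsman. First exit time of a random walk from the bounds $f(n)\pm cg(n)$, with applications. *Ann. Probab.*, 7, 1979.

[17] N. Meinshausen. Quantile regression forests. *J. Mach. Learn. Res.*, 7:983–999, 2006.

[18] S. R. Sinclair, S. Banerjee, and C. L. Yu. Adaptive discretization in online reinforcement learning. arXiv:2110.15843.

[19] W. T. B. Uther and M. M. Veloso. Tree based discretization for continuous state space reinforcement learning. In *AAAI 1998*.

[20] W. Vervaat. On a stochastic difference equation and a representation of non-negative infinitely divisible random variables. *Adv. Appl. Probab.*, 11:750–783, 1979.

[21] A. Yu. Zaitsev. Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. *ESAIM Probab. Stat.*, 2:41–108, 1998.

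## A Proof of Lemma 3

We use two published results.

- *Strong approximation* [21]. A random walk in $\mathbb R^K$ with bounded centred steps of identity covariance can be coupled with a standard Brownian motion $\Gamma$ so that their distance at time $j$ is almost surely $O(\ln j)$.
- *The Darling–Erdős theorem* ([6], see also [5, Section 1.9]). For every $c$, as $A\to\infty$,
$$\mathbb P\Big(\max_{0\le v\le A}U^1(v)^2<2\ln A+\ln\ln A+c\Big)\to\exp\big(-e^{-c/2}/\sqrt\pi\big).$$

Below, $O_P$ denotes a bound in probability, uniform in the history.

*(a)* The first $n$ observations contribute $O(n)$ to $R_{n^3}$ and $S_{n^3}$. The others contribute $O_P(n^{3/2})$.

*(b)* By Hoeffding's inequality and a union bound, with probability $1-o(1)$ we have $\|R_k\|\le2k^{3/5}$ for all $k\ge n$. On this event, for each axis $i$,
$$m'-m''=2S^i_k/k+O(k^{-4/5}),\qquad v',v''=1+O(k^{-2/5}),\qquad f',f''=\tfrac k2\big(1+O(k^{-2/5})\big).$$
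This gives (2) for both statistics.

The steps of $S$ have identity covariance. Couple its increments after time $n$ with $\Gamma$. Then
$$\sup_{t\ge0}\,(1+t)^{-1/5}\,\|S_{n+\lfloor t\rfloor}-S_n-\Gamma(t)\|$$
is finite, and its distribution depends neither on $n$ nor on the history. Let $U(0)$ be an independent standard normal vector, and put
$$U(v)=e^{-v/2}\big(U(0)+\Gamma(ne^v-n)/\sqrt n\big).$$
This is a stationary Ornstein–Uhlenbeck process, and (3) follows from (2).

*(c)* The history of length $n'$ is calm with probability $1-o(1)$, because $\|R_{n'}\|\le n^{3/5}+O_P(\sqrt{n'})$ and $\|S_{n'}\|=O_P(\sqrt{n'})$.

First freeze the squared threshold at its initial value $2\ln_2n+\ln_3n+c$, and put $A=\ln(n'/n)\sim(\rho-1)\ln n$. For $v\le\ln_2n$, both $U(v)$ and the right side of (3) are uniformly $O_P((\ln_2n)^{1/4})$, far below the threshold. For larger $v$ they differ by $O_P((\ln_2n)^{1/4}(\ln n)^{-1/2})$, which amounts to changing $c$ by $o(1)$. Moreover
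$$2\ln_2n+\ln_3n+c=2\ln A+\ln\ln A+c-2\ln(\rho-1)+o(1).$$
The Darling–Erdős theorem, applied to the $K$ independent coordinates, shows that the probability for the frozen threshold tends to $\exp(-(\rho-1)\gamma(c))$.

For the moving threshold, cut $(n,n']$ into $N$ blocks, on each of which $\ln k$ grows by the factor $r+o(1)$, where $r=\rho^{1/N}$. On each block the threshold lies between the frozen ones with constants $c$ and $c+2\ln r+o(1)$. The histories at the ends of the blocks are calm with probability $1-o(1)$. By successive conditioning, all limit points of the probability lie between
$$\exp\big(-N(r-1)\gamma(c)\big)\quad\text{and}\quad\exp\big(-N(r-1)\gamma(c)/r\big).$$
Both bounds tend to $\rho^{-\gamma(c)}$ as $N\to\infty$.

*(d)* Let $w$ be the distance between the minimum and maximum of the support of the noise. Choose $y_1,\dots,y_{n/2}$ in the support, with the first eight alternating between these two extremes. Choose the rest so that $|\sum y_j|$ and $|\sum(y_j^2-1)|$ are below $n^{3/5}/4$. For large $n$, independent draws achieve this with positive probability.

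Present each $y_j$ twice, first with all bits $0$ and then with all bits $1$. At time $n$ all sums involving an $\epsilon_i$ vanish, so the history is calm and $S_n=0$. At even $k\ge16$ we have $W_k=0$. At $k=2f+1>16$ we have $|m'-m''|\le w/f$. The first eight values alone give a sum of squared deviations of $2w^2$, so $v''/f''\ge2w^2/f^2$ and $\|W_k\|^2\le1/2$.

All required inequalities thus hold strictly. They persist when the targets are moved slightly, and such a neighbourhood of the history has positive probability. □
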